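\documentclass[11pt]{article}
\usepackage{fullpage,microtype,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathcal{T}}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BL}{\mathrm{BL}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{What greedy reweighing converges to:\\ uniqueness, stability and curve shortening}
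\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalable way to reweigh one dataset towards another is to sample both and repeatedly match the closest available pair. We determine what this greedy algorithm computes. Between two compactly supported measures on $\R^d$, one of which gives no mass to Lipschitz hypersurfaces, there is exactly one greedy (equivalently, Gale--Shapley stable) transport plan. Off the diagonal it is given by a map, and the algorithm converges to it under every discretization and every tie-breaking rule. This is the analogue for stable matching of the theorems of Brenier and McCann.

For densities of bounded variation, the plan is H\"older continuous in the Wasserstein distance, with an exponent independent of $d$. When the densities are also mutually singular we obtain the optimal worst case exponents: an error $\eps$ in the closest pair search changes the reweighing by $O(\sqrt\eps)$, and at each stage a sample of size $n$ misplaces an expected fraction $O(n^{-1/(d+1)}\log n)$ of its points.

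As an application, we match uniform points inside a smooth planar curve to uniform points outside it. Up to an explicit length, the midpoints of the greedy edges of length $r$ converge to the curve shortening flow at time $r^2/8$.
\end{abstract}

\section{Introduction}

Suppose that we have a large labeled pool $\S$ of molecules, and a second set $\T$ that resembles the molecules we care about. We would like to train mainly on the part of $\S$ that is close to $\T$. Optimal transport defines such a part, but is expensive to compute. Worah~\cite{worah} proposed a cheap substitute: draw a random sample from each set, match the samples greedily, and increase the weight of the points of $\S$ that get matched.

The guarantees in~\cite{worah}, like the classical one in~\cite{rt}, concern the total length of the matching. The learner never sees that number. It sees which points were selected, and it is not obvious that this selection is a property of the two distributions at all. Each greedy step changes the options of all later steps, and the number of steps grows with the sample. In the continuum there is no ``next pair'', so the induction that defines the algorithm breaks down. A different sample, or an approximate nearest neighbor routine, might therefore select a different part of $\S$.

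We show that this does not happen, and we bound the error. In particular,
\begin{itemize}
\item Theorem~\ref{uniq1} shows that the continuum greedy plan is unique, is given by a map, and is the limit of the algorithm.
\item Theorem~\ref{stab1} shows that greedy transport is a contraction in total variation, and finds its sharp sensitivity to inexact search. Theorem~\ref{wass1} gives H\"older stability under arbitrary Wasserstein perturbations of the data.
\item Theorem~\ref{samp1} determines, up to a logarithm, the worst case error made by running the algorithm on a random sample of two mutually singular densities.
\item Theorem~\ref{flow} identifies the geometric equation behind the limit. For equal uniform densities in the plane it is exactly curve shortening flow.
\end{itemize}

{\em Organization:} Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:stmt} defines greedy plans and explains the results and the ideas behind them. Section~\ref{sec:app} presents the planar application. The supplement contains the precise statements and all proofs.

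\section{Related work}\label{sec:rel}

Reingold and Tarjan~\cite{rt} found the worst case ratio $\Theta(n^{\log_2 3/2})$ of greedy metric matching. Avis, Davis and Steele~\cite{ads} found the asymptotic cost for random points of a single color. Ottolini and Steinerberger~\cite{os} bounded the concave cost of bipartite greedy matching by the $1$-Wasserstein distance; our inequality~\eqref{ode} is a continuous version of their recursion. Yang and Yu~\cite{yy} recently analyzed the online greedy algorithm for two uniform samples. These results concern the cost. We study the matching itself, between different distributions.

When both sides prefer closer partners, greedy matchings are the stable matchings of Gale and Shapley~\cite{gs}. Uniqueness is known for finite sets without ties~\cite{eeck}, for Poisson processes~\cite{hpps}, and for Lebesgue measure against a discrete set~\cite{hhp}. Haji-Mirsadeghi and Khezeli~\cite{hk} treat general measures, but constrain the plan to have bounded density with respect to their product, which is a different problem.

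The closest work is by Echenique, Root and Sandomirskiy~\cite{ers}. They study stable matching between continuous populations, obtain stable plans as limit points of concave optimal transport, and analyze the real line in detail. We are not aware of an earlier uniqueness theorem, or of a convergence rate, for two general densities in dimension $d\ge2$.

For optimal transport, uniqueness and the existence of a map are due to Brenier~\cite{brenier} and McCann~\cite{mccann}, and for concave costs to Gangbo and McCann~\cite{gm}. For H\"older stability with dimension-free exponents see Delalande and M\'erigot~\cite{dm}. That theory rests on convex duality. We borrow instead from scalar conservation laws: comparing an approximate solution with random translates of an exact one is the method of Kruzhkov~\cite{kru} and Kuznetsov~\cite{kuz}. We also use Kneser's argument for parallel sets~\cite{kneser}, and a partition in the spirit of Dudley's approximation of convex bodies~\cite{dudley}.

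Finally, Calder and Smart~\cite{cs} showed that another greedy procedure, convex hull peeling, has a curvature flow as its limit. Their equation and their method are different from ours.

\section{Problem statement and overview of results}\label{sec:stmt}

We are given a red {\em supply} $\mu$ and a blue {\em demand} $\nu$. Both are finite, compactly supported measures on $\R^d$, and their masses may differ. We write $\|\cdot\|$ for the total variation norm and $|\cdot|$ for the norm on $\R^d$, which is Euclidean unless stated otherwise.

A {\em plan} is a measure $\gamma$ on pairs $(x,y)$, called edges, whose marginals are at most $\mu$ and $\nu$. The length of an edge is $\ell=|x-y|$, and we think of length as time. The mass that is still free at time $r\in[0,\infty]$ is
\[
\mu_r(A)=\mu(A)-\gamma(x\in A,\ \ell\le r),\qquad
\nu_r(A)=\nu(A)-\gamma(y\in A,\ \ell\le r).
\]

\begin{definition}
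A plan is {\em $\eps$-greedy} if $\dist(\supp\mu_r,\supp\nu_r)\ge r-\eps$ for every finite $r\ge0$, where the distance to the empty set is $\infty$. It is {\em greedy} if this holds with $\eps=0$.
\end{definition}

For $\eps=0$ this is stability: no red and blue mass are closer to each other than both are to their partners.

\subsection{Reweighing algorithm}

To select a fraction $\alpha$ of $\S$, take $\mu=\alpha\P_\T$ and $\nu=\P_\S$. The {\em reweighing} is the demand that gets met, $\nu-\nu_\infty$. Algorithm~\ref{alg} is the sampling and matching step of~\cite{worah}, with general supply and demand, and with a tolerance added.

\begin{algorithm}[htb]
\caption{Greedy reweighing}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} Supply $\mu$, demand $\nu$, sample size $n$, tolerance $\eps\ge0$.
\STATE Independently draw $\lfloor n\|\mu\|\rfloor$ red points from $\mu/\|\mu\|$ and $\lfloor n\|\nu\|\rfloor$ blue points from $\nu/\|\nu\|$. Give each point weight $1/n$.
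\STATE While both colors have free points, match a free red--blue pair whose distance is within $\eps$ of the smallest.
\STATE {\bf return} the matched blue points.
\end{algorithmic}
\end{algorithm}

The matching is $\eps$-greedy for the two empirical measures. Indeed, whichever of a red point $x$ and a blue point $y$ is matched first receives an edge of length at most $|x-y|+\eps$.

\subsection{Theoretical results}

\subsubsection{The limit}

\begin{theorem}[see Theorem~\ref{uniq}]\label{uniq1}
If $\mu$ gives no mass to Lipschitz hypersurfaces, then for every $\nu$ there is exactly one greedy plan. It leaves the common mass in place and moves the other matched mass by a map. The matching of Algorithm~\ref{alg} converges to it almost surely as $n\to\infty$ and $\eps\to0$.
\end{theorem}

The hypothesis cannot be dropped. If $\mu$ is length measure on a planar segment, and $\nu$ consists of two copies shifted by opposite normal vectors, then every way of splitting $\mu$ between the copies along the normals is greedy.

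In place of induction, the proof uses an inequality (Lemma~\ref{comp}). It says that the free masses of two plans can drift apart only when one plan uses an edge whose endpoints are both still free in the other. For greedy plans this is a tie. We then show that ties between different partners occur only on countably many Lipschitz hypersurfaces.

\subsubsection{Stability}

\begin{theorem}[see Theorem~\ref{stab}]\label{stab1}
For every norm on $\R^d$, including $\ell_1$, and every $r$, the map $\mu-\nu\mapsto\mu_r-\nu_r$ is a well defined contraction on compactly supported functions in $L^1$. For mutually singular densities of variation $V$, a tolerance $\eps$ changes the reweighing by at most $14d\sqrt{V\eps}$ in total variation. The exponent $1/2$ is optimal.
\end{theorem}

With a tolerance, nearly every step is a near tie. We remove most of them by translating the exact plan by a random vector of size $\eta$. This changes the data by $V\eta$, and leaves near ties with probability $O(d\eps/\eta)$.

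\begin{theorem}[see Theorem~\ref{wass}]\label{wass1}
Suppose that $\mu-\nu$ has a density of bounded variation. Replace $\mu$ and $\nu$ by arbitrary measures, possibly discrete, within $1$-Wasserstein distance $W$, and allow tolerance $W$. Then the reweighing changes by $O(W^{1/4})$ and the plan by $O(W^{1/8})$, in the bounded Lipschitz norm.
\end{theorem}

For equal masses, optimal plans for the cost $-e^{-k|x-y|}$ are $(\ln2)/k$-greedy~\cite{ers}. Hence the whole family converges as $k\to\infty$ under the hypothesis of Theorem~\ref{uniq1}, and at a polynomial rate under that of Theorem~\ref{wass1}.

\subsubsection{Greedy on a random sample}

For $d\ge3$ a sample has $\E W=O(n^{-1/d})$~\cite{fg}, so Theorem~\ref{wass1} already gives a polynomial rate. For distributions that do not overlap, we can find the right exponent.

\begin{theorem}[see Theorem~\ref{samp}]\label{samp1}
Let $\mu,\nu$ be mutually singular densities of bounded variation, and let $\eps=0$. At any time $r$, the expected weight of the sample points whose status (free or matched) differs from their status in the limit is $O(n^{-1/(d+1)}\log n)$. In the worst case this is optimal up to the logarithm.
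\end{theorem}

The exponent reflects a parabolic scaling. Moving an endpoint sideways by $\eta$ changes the length of an edge by only about $\eta^2$. So the limit splits into about $\eta^{-(d+1)}$ cells inside which partners can be exchanged, and we show that about one sample point per cell is enough.

\begin{remark}
We do not claim that the exponents in Theorem~\ref{wass1} are optimal, and we do not know the optimal sampling rate for overlapping densities. The lower bound in Theorem~\ref{samp1} uses densities and a time that depend on $n$.
\end{remark}

\section{Example application: curve shortening}\label{sec:app}

Consider two classes separated by a smooth Jordan curve $\Gamma(0)$ in the plane. Greedy matching first removes the points near the curve and opens a gap between the classes. We ask where the gap goes.

Let $\Gamma(t)$ be the curve shortening flow, in which each point moves with velocity equal to the curvature vector. A smooth solution exists for a positive time~\cite{gh}. The {\em reach} of a set is the largest $\rho$ such that every point at distance less than $\rho$ from it has a unique nearest point in it. Let $r^*>0$ be any number such that $\Gamma(r^2/8)$ exists and has reach greater than $r/2$ for all $r\le r^*$.

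\begin{corollary}\label{csf}
Draw $n$ uniform points from a square that contains the $r^*$-neighborhood of $\Gamma(0)$. Color them red inside $\Gamma(0)$ and blue outside, and match greedily. Almost surely the matching, with weight $1/n$ per edge, converges weakly. In the limit, the edges of each length $r<r^*$ are the normal segments of length $r$ centered on $\Gamma(r^2/8)$.
\end{corollary}

The time change is exact. As a check, let $\Gamma(0)$ be a circle of radius $R$, and let the gap at time $r$ be centered at radius $\rho$. Equal areas have been removed on the two sides, so
\[
R^2-(\rho-r/2)^2=(\rho+r/2)^2-R^2 .
\]
Thus $\rho^2=R^2-2(r^2/8)$, which is the shrinking circle solution. Theorem~\ref{flow} gives the equation for general densities and dimensions.

\appendix
\section{Supplement}

Section~\ref{sec:formal} fixes notation and gives the precise statements. Section~\ref{sec:proofs} proves them.

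\section{Formal setup and theorem statements}\label{sec:formal}

Write $\sigma=\mu-\nu$, with Jordan decomposition $\sigma_+-\sigma_-$, and write $\wedge$ for the minimum of two measures. A superscript $z$ denotes translation by $z\in\R^d$. The {\em deadlines} of a plan are
\[
a(x)=\sup\{r\ge0: x\in\supp\mu_r\},\qquad b(y)=\sup\{r\ge0: y\in\supp\nu_r\},
\]
with $\sup\emptyset=0$. For $r>0$ the set $\{a\ge r\}=\bigcap_{s<r}\supp\mu_s$ is compact and carries $\mu_r$, and similarly for $b$. An $\eps$-greedy plan satisfies
\begin{equation}\label{stable}
\min\{a(x),b(y)\}\le|x-y|+\eps\qquad\text{for all }x,y\in\R^d.
\end{equation}
Call a pair $(x,y)$ {\em tight} for $\gamma$ if $0<|x-y|\le\min\{a(x),b(y)\}$. Almost every edge of positive length is tight, because its endpoints lie in $\supp\mu_r$ and $\supp\nu_r$ for all rational $r<\ell$.

Primes refer to a second plan $\gamma'$, for measures $\mu',\nu'$. The {\em discrepancy} of the two plans is
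\[
D_r=\|\mu_r-\mu'_r\|+\|\nu_r-\nu'_r\|.
\]
Since supports are compact, the free masses are constant for large $r$. So bounds for all finite $r$ also cover the final reweighing.

\subsection{The limit}

A {\em Lipschitz hypersurface} is the graph of a Lipschitz function over a hyperplane. For $d=1$ it is a point.

\begin{theorem}\label{uniq}
Suppose that $\sigma_+$ gives no mass to any Lipschitz hypersurface.
\begin{enumerate}
\item There is exactly one greedy plan $\gamma$ for $(\mu,\nu)$.
\item There are a Borel set $G$ and a Borel map $T:G\to\R^d$ such that
\[
\gamma=(\mathrm{id},\mathrm{id})_\#(\mu\wedge\nu)+(\mathrm{id},T)_\#(\sigma_+|_G).
\]
On $G$ we have $0<|x-T(x)|=a(x)\le b(T(x))$. For all finite $r$, $\mu_r=\sigma_+|_{\{a>r\}}$.
\item Let $\mu^{(k)}\to\mu$ and $\nu^{(k)}\to\nu$ weakly, with supports in a fixed ball. If $\gamma^{(k)}$ is $\eps_k$-greedy for $(\mu^{(k)},\nu^{(k)})$ and $\eps_k\to0$, then $\gamma^{(k)}\to\gamma$ weakly.
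\end{enumerate}
\end{theorem}

Empirical measures converge weakly almost surely, so part 3 applies to Algorithm~\ref{alg}.

\subsection{Stability}

\begin{assumption}\label{bv}
All supplies and demands have mass at most $1$. The signed measure $\sigma$ has a density, and for some $V>0$ we have $\|\sigma^z-\sigma\|\le V|z|$ for all $z$.
\end{assumption}

This allows jumps, as for uniform distributions on convex bodies. No regularity is assumed of $\mu'$ or $\nu'$. Constants hidden by $\lesssim$ depend only on $d$ and $V$.

\begin{theorem}\label{stab}
Let $|\cdot|$ be any norm, let $\gamma$ be greedy, and let $\gamma'$ be $\eps$-greedy.
\begin{enumerate}
\item If $\sigma$ has a density and $\eps=0$, then $D_r\le\|\sigma-\sigma'\|$ for all $r$.
\item Under Assumption~\ref{bv}, with $\Delta=\|\mu'-\sigma_+\|+\|\nu'-\sigma_-\|$,
\[
D_r\le5\Delta+14d\sqrt{V\eps}\qquad\text{for all }r.
\]
\item In the Euclidean plane there are $c>0$ and a pair $(\mu,\nu)$ satisfying Assumption~\ref{bv} such that, for every small $\eps$, some $\eps$-greedy plan has $\Delta=0$ and $D_\infty\ge c\sqrt\eps$.
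\end{enumerate}
\end{theorem}

Let $\|\lambda\|_\BL$ be the supremum of $\int g\,d\lambda$ over $1$-Lipschitz functions with $|g|\le1$. For the difference of two measures of equal mass, it is at most their $1$-Wasserstein distance.

\begin{theorem}\label{wass}
Let Assumption~\ref{bv} hold, and let all four measures be supported in the unit ball. Let $\gamma$ be greedy, let $\gamma'$ be $\eps$-greedy, and put $W=\eps+\|\mu-\mu'\|_\BL+\|\nu-\nu'\|_\BL$. Then, for any norm,
\[
\|\mu_\infty-\mu'_\infty\|_\BL+\|\nu_\infty-\nu'_\infty\|_\BL+\Big|\int\ell\,d\gamma-\int\ell\,d\gamma'\Big|\lesssim W^{1/4}.
\]
For the Euclidean norm, also $\|\gamma-\gamma'\|_\BL\lesssim W^{1/8}$.
\end{theorem}

\subsection{Greedy on a random sample}

\begin{theorem}\label{samp}
Let $\mu,\nu$ be mutually singular, supported in the unit ball, and satisfy Assumption~\ref{bv}. Let $a,b$ be the deadlines of their greedy plan. Run Algorithm~\ref{alg} with $\eps=0$ and $n\ge2$. Let $L(x)$ be the length of the edge at a sample point $x$, or $\infty$ if there is none, and put
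\[
\mathrm{err}_n(r)=\frac1n\sum_{x\text{ red}}|\one_{L(x)>r}-\one_{a(x)>r}|+\frac1n\sum_{y\text{ blue}}|\one_{L(y)>r}-\one_{b(y)>r}|.
\]
Then
\[
\sup_r\E\,\mathrm{err}_n(r)\lesssim n^{-1/(d+1)}\log n .
\]
If the supports are at distance $\ell_0>0$, then $\log n$ can be replaced by $\log(4/\ell_0)$. Conversely, for every $d$ there are $V,c>0$ such that, for each large $n$, some such pair has $\sup_r\E\,\mathrm{err}_n(r)\ge cn^{-1/(d+1)}$.
\end{theorem}

\subsection{The equation of the limit}

Let $\Sigma_r$, $0\le r\le r^*$, be a smooth family of closed embedded hypersurfaces, each bounding a region. Denote the outward normal by $N$, the outward normal velocity by $v$, and the principal curvatures by $\kappa_i$ (positive for a sphere).

\begin{theorem}\label{flow}
Let $\mu$ have a density $f$ that vanishes outside $\Sigma_0$, and let $\nu$ have a density $g$ that vanishes inside. Suppose that $\Sigma_r$ has reach greater than $r/2$, that $|v|<1/2$, and that at every $p\in\Sigma_r$ with $r>0$,
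\begin{equation}\label{pde}
f\big(p-\tfrac r2N\big)\big(\tfrac12-v\big)\prod_i\big(1-\tfrac r2\kappa_i\big)
=g\big(p+\tfrac r2N\big)\big(\tfrac12+v\big)\prod_i\big(1+\tfrac r2\kappa_i\big).
\end{equation}
Then the edges of length $r<r^*$ in the greedy plan are $(p-\frac r2N,\ p+\frac r2N)$ with $p\in\Sigma_r$.
\end{theorem}

For equal constant densities, \eqref{pde} gives $v=-\frac r4\sum_i\kappa_i+O(r^3)$. To leading order this is mean curvature flow in the time $r^2/8$.

\section{Proofs and details}\label{sec:proofs}

\subsection{Three lemmas}

The lemmas in this subsection hold for any norm.

\begin{lemma}\label{exist}
Greedy plans exist. For sequences as in Theorem~\ref{uniq}(3), every limit point of $\gamma^{(k)}$ is greedy. Every greedy plan has $\mu_0=\sigma_+$ and $\nu_0=\sigma_-$.
\end{lemma}

\begin{proof}
A limit point $\gamma$ is a plan. If $\gamma(\ell=r)=0$, the free masses at time $r$ converge weakly along the subsequence, so $\dist(\supp\mu_r,\supp\nu_r)\ge r$. This extends to every $r$, since $\mu_s\uparrow\mu_r$ and $\nu_s\uparrow\nu_r$ as $s\downarrow r$.

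For finitely supported measures, a greedy plan is obtained by moving as much mass as possible along each pair, in order of length. Approximation and weak compactness give existence in general.

Finally, $\mu_s\perp\nu_s$ for all $s>0$. Letting $s\downarrow0$ gives $\mu_0\perp\nu_0$, and $\mu_0-\nu_0=\sigma$.
\end{proof}

For a plan $\gamma$ define
\[
H(x,y)=\one_{a(x)\ge|x-y|}+\one_{b(y)\ge|x-y|}-1 .
\]
Off the diagonal, $H=1$ on tight pairs and $H\le0$ elsewhere.

\begin{lemma}[Comparison]\label{comp}
For any two plans and $0\le q<r<\infty$,
\[
D_r\le D_q+2\int_{q<\ell\le r}H'\,d\gamma+2\int_{q<\ell\le r}H\,d\gamma'.
\]
\end{lemma}

\begin{proof}
For $s<t$ we have
\[
\mu_s\wedge\mu'_s-\mu_t\wedge\mu'_t\le\one_{a'\ge s}\,(\mu_s-\mu_t)+\one_{a\ge s}\,(\mu'_s-\mu'_t).
\]
Indeed, this holds without the indicators, and the left side is carried by $\{a\ge s\}\cap\{a'\ge s\}$. Sum over a partition of $[q,r]$ and refine it. By dominated convergence, with $I=\{q<\ell\le r\}$,
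\[
\|\mu_q\wedge\mu'_q\|-\|\mu_r\wedge\mu'_r\|\le\int_I\one_{a'(x)\ge\ell}\,d\gamma+\int_I\one_{a(x)\ge\ell}\,d\gamma'.
\]
Now use $\|\mu_s-\mu'_s\|=\|\mu_s\|+\|\mu'_s\|-2\|\mu_s\wedge\mu'_s\|$. From $s=q$ to $s=r$, the first two terms decrease by $\gamma(I)$ and $\gamma'(I)$. Adding the same computation for the blue measures proves the lemma.
\end{proof}

For $\eta>0$, a {\em shift of size $\eta$} is a random vector $Z$ with density $\varphi\propto e^{-d|z|/\eta}$. It is symmetric, $\E|Z|=\eta$, and the derivative of $\varphi$ along a unit vector has absolute value at most $(d/\eta)\varphi$.

\begin{lemma}[Shells]\label{shell}
For every compact $B\subset\R^d$, every $x$, and $0<s\le t$,
\[
\P\big(s\le\dist(x+Z,B)\le t\big)\le(t-s)\Big(\frac ds+\frac d\eta\Big).
\]
\end{lemma}

\begin{proof}
We may take $x=0$. Approximating $B$ by finite nets, and enlarging $[s,t]$ slightly, we may also take $B$ finite. Assign each point of $\R^d$ to its nearest point of $B$, breaking ties by a fixed order. By the triangle inequality, each cell is star-shaped about its center.

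Use polar coordinates in each cell. On a ray from the center, for each radius $\rho$ still in the cell,
\[
\rho^{d-1}\varphi(\rho)=\frac1\rho\int_0^\rho(u^d\varphi(u))'\,du\le\Big(\frac d\rho+\frac d\eta\Big)\int_0^\rho u^{d-1}\varphi(u)\,du .
\]
Integrate over these rays and sum over the cells. This shows that the density of $\dist(Z,B)$ at $\rho$ is at most $d/\rho+d/\eta$.
\end{proof}

We use the lemma as follows. Fix a pair $(x,y)$ of length $\ell>\eps$ and an $\eps$-greedy plan. If $(x+z,y+z)$ is tight, then~\eqref{stable} gives $\ell-\eps\le\dist(x+z,\{b\ge\ell\})\le\ell$. Hence
\begin{equation}\label{tie}
\P\big((x+Z,y+Z)\text{ is tight}\big)\le\eps\Big(\frac d{\ell-\eps}+\frac d\eta\Big).
\end{equation}
For a greedy plan this probability is zero.

\subsection{Proof of Theorem~\ref{uniq}}

\begin{proof}
We first prove part 2 for every greedy plan. Let $(x,y)$ be tight, with length $\ell$ and direction $e=(x-y)/\ell$. If $\tilde x\ne x$ and $a(\tilde x)\ge\ell$, then~\eqref{stable} gives $|\tilde x-y|\ge\ell$. Squaring,
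\begin{equation}\label{ball}
\Big\langle\frac{\tilde x-x}{|\tilde x-x|},\,e\Big\rangle\ge-\frac{|\tilde x-x|}{2\ell}.
\end{equation}
Recall that if the unit chord directions of a set stay a fixed distance away from two opposite unit vectors $\pm w$, then the set lies in a Lipschitz graph over $w^\perp$.

{\em Points that outlive a tight partner.} Let $N_1$ be the set of $x$ that belong to a tight pair $(x,y)$ with $\ell<a(x)$. Choose one such pair for each $x$. Split $N_1$ into countably many pieces so that on each piece:
\begin{itemize}
\item $\ell<q<a(x)$ for a fixed rational $q$;
\item the direction is within $1/10$ of a fixed unit vector $w$;
\item $\ell$ is at least five times the diameter of the piece.
\end{itemize}
For two points of a piece, \eqref{ball} applies in both orders. Their chord direction $u$ therefore satisfies $|\langle u,w\rangle|\le1/5$. Each piece lies in a Lipschitz hypersurface, so $N_1$ is $\sigma_+$-null.

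{\em Points with two partners.} Let $N_2$ be the set of $x$ with two distinct tight partners, both at distance $a(x)$. The two directions are distinct. Split $N_2$ into countably many pieces so that on each piece the directions are within $\theta=|e_1-e_2|/20$ of fixed unit vectors $e_1\ne e_2$, and the diameter is at most $\theta a(x)$ for every $x$ in the piece.

Take two points of a piece, labeled so that $a(\tilde x)\ge a(x)$, and let $u$ be the direction of $\tilde x-x$. By~\eqref{ball}, $\langle u,e_i\rangle\ge-2\theta$ for $i=1,2$. The unit vector $w=(e_1-e_2)/|e_1-e_2|$ has $\langle w,e_2\rangle=\langle-w,e_1\rangle=-10\theta$. So $|u\pm w|\ge8\theta$, and $N_2$ is also $\sigma_+$-null.

{\em The map.} The set of tight pairs is $\sigma$-compact. Let $G$ be its first projection, minus a Borel null set containing $N_1\cup N_2$. Each $x\in G$ has exactly one tight partner $T(x)$, and $|x-T(x)|=a(x)<\infty$. The graph of $T$ is Borel, so $T$ is Borel.

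Off the diagonal, $\gamma$ is carried by this graph and has first marginal $\sigma_+-\mu_\infty$. The measure $\mu_\infty$ is carried by $\{a=\infty\}$, which is disjoint from $G$. Hence the marginal equals $\sigma_+|_G$, and part 2 follows.

{\em Uniqueness.} Let $\gamma,\gamma'$ be greedy for $(\mu,\nu)$. Subtract $\gamma\wedge\gamma'$ from both plans, and subtract its marginals from $\mu$ and $\nu$. This only decreases the free masses, so both plans remain greedy. They are now mutually singular. By Lemma~\ref{exist} they have no diagonal part, and the new $\mu$ is at most the original $\sigma_+$. In particular, part 2 applies to both.

The restriction of $\gamma$ to the pairs that are tight for $\gamma'$ is carried by the graph of $T'$, and its first marginal is at most $\mu$. By part 2 it is at most $\gamma'$, so by singularity it vanishes. The same holds with the plans exchanged.

Lemma~\ref{comp} now gives $D_r\le D_0=0$ for all $r$. The two plans therefore have the same deadlines and the same tight pairs. Almost every edge of $\gamma$ is then tight for $\gamma'$, so $\gamma=0$. Likewise $\gamma'=0$, and the original plans were equal.

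Existence and part 3 follow from Lemma~\ref{exist} and weak compactness.
\end{proof}

\subsection{Proof of Theorem~\ref{stab}}

\begin{proof}
Discard the diagonal part of $\gamma$, so that $(\mu,\nu)=(\sigma_+,\sigma_-)$. This does not change $D_r$. Let $\gamma^z$ be $\gamma$ with both endpoints translated by $z$. Let $H^z$ be its function $H$, and let $D^z_r$ be the discrepancy of $\gamma^z$ and $\gamma'$.

{\em Part 1.} By~\eqref{tie} and Fubini's theorem, for almost every $z$ neither of $\gamma^z,\gamma'$ gives mass to the tight pairs of the other. Lemma~\ref{comp} gives $D^z_r\le D^z_0=\|\sigma^z-\sigma'\|$. Let $z\to0$ and use the continuity of translation in $L^1$.

Under Assumption~\ref{bv}, applying part 1 to $\gamma$ and $\gamma^z$ gives
\begin{equation}\label{bvr}
\|\mu^z_r-\mu_r\|+\|\nu^z_r-\nu_r\|\le V|z|\qquad\text{for all }r\text{ and }z.
\end{equation}

{\em Part 2.} We first bound the mass of short edges. Identify $\sigma$ with its density. For $q>0$ let $\psi_q(x)=\E\sgn\sigma(x+Z)$, where $Z$ has size $dq$. Then
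\begin{equation}\label{psi}
|\psi_q|\le1,\qquad\mathrm{Lip}(\psi_q)\le1/q,\qquad\int\psi_q\,d\sigma\ge\|\sigma\|-dVq.
\end{equation}
The last bound holds because $\|\sigma\|-\int\psi_q\,d\sigma=\E\int\sgn\sigma\,d(\sigma-\sigma^Z)$. An edge with $\ell\le q$ has $(1-\psi_q(x))+(1+\psi_q(y))\ge1$. So every plan $\gamma'$ for $(\mu',\nu')$, greedy or not, satisfies
\begin{equation}\label{short}
\gamma'(\ell\le q)\le\int(1-\psi_q)\,d\mu'+\int(1+\psi_q)\,d\nu'\le dVq+2\Delta.
\end{equation}
In the same way $\gamma(\ell\le q)\le dVq$. Hence $D^z_r\le V|z|+5\Delta+4dVq$ for $r\le q$.

Now let $Z$ have size $\eta\ge\eps$, and take $q=2\eta$. Apply Lemma~\ref{comp} to $\gamma^Z$ and $\gamma'$. By~\eqref{tie}, an edge of $\gamma'$ is almost surely not tight for $\gamma^Z$. An edge of $\gamma$ with $\ell>q$, once shifted, is tight for $\gamma'$ with probability at most $2d\eps/\eta$. Keeping the negative part of $H^Z$, we get for every $r$
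\begin{equation}\label{main}
\E D^Z_r+2\int_{2\eta<\ell\le r}\P(H^Z=-1)\,d\gamma'\le5\Delta+9dV\eta+\frac{4d\eps}\eta .
\end{equation}
By~\eqref{bvr}, $D_r\le\E D^Z_r+V\eta$. If $0<V\eps\le1$, take $\eta=\sqrt{\eps/V}$. If $\eps=0$, let $\eta\to0$. If $V\eps>1$, the claim follows from $D_r\le4$.

{\em Part 3.} Up to a common constant factor, let $\mu$ be Lebesgue measure on the unit disk and $\nu$ Lebesgue measure on $\{2\le|y|\le3\}$. Fix a small $\delta\ge0$. As $s$ decreases from $1$ to $0$, put
\[
R(s)=\sqrt{5-s^2},\qquad o(s)=\big(\delta\min\{1-s,\tfrac12\},\,0\big).
\]
The disks $B(o(s),s)$ shrink and the disks $B(o(s),R(s))$ grow. For $s>1/2$ their boundaries sweep mass with angular densities $s-\delta s\cos\phi$ and $s+\delta R(s)\cos\phi$. For $s<1/2$ both densities equal $s$.

The totals agree, so at each stage we can match the two boundaries monotonically in $\phi\in[0,2\pi]$. This changes angles by $O(\delta)$. Since $R(s)-s\ge1$, the edges of stage $s$ have length $R(s)-s+O(\delta^2)$. The red and blue mass left at that stage are at distance at least $R(s)-s$.

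The plan is therefore $O(\delta^2)$-greedy, and it is greedy when $\delta=0$. Its matched blue set is $B(o(0),\sqrt5)\setminus B(0,2)$. This differs from the set for $\delta=0$ by an area of order $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{wass}}

The second term on the left of~\eqref{main} controls the directions of the edges.

\begin{lemma}\label{dir}
In Theorem~\ref{stab}(2), let the norm be Euclidean, let $(\mu,\nu)=(\sigma_+,\sigma_-)$, and let all supports lie in the ball of radius $2$. If $\Delta+\sqrt\eps\le\delta$ with $0<\delta\le1$, then $\|\gamma-\gamma'\|_\BL\lesssim\sqrt\delta$.
\end{lemma}

\begin{proof}
We know that $D_r\lesssim\delta$ for all $r$. Take $G$ and $T$ from Theorem~\ref{uniq}. The first marginal of $\gamma'$ is within $\Delta+D_\infty\lesssim\delta$ of $\sigma_+|_G$ in total variation. It is thus enough to show that $\int_{x\in G}|y-T(x)|\,d\gamma'\lesssim\eta$, where $\eta=\sqrt\delta$.

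For an edge $(x,y)$ of $\gamma'$ with $x\in G$, put $w=|\ell-a(x)|$ and $m=\min\{\ell,a(x)\}$. Since $\mu_r=\sigma_+|_{\{a>r\}}$,
\begin{equation}\label{wbound}
\int_{x\in G}w\,d\gamma'\le\int_0^4\big[(\mu'-\mu'_r)(a>r)+\mu'_r(a\le r)\big]\,dr\lesssim\delta.
\end{equation}
If $\ell\le2\eta$, then $|y-T(x)|\le4\eta+w$. Otherwise let $e$ and $e'$ be the directions of $x-T(x)$ and $x-y$, and put $\theta=|e-e'|$. Suppose that
\begin{equation}\label{wedge}
|z|\le\eta,\qquad\min\{\langle z,e\rangle,\langle z,-e'\rangle\}>w+\eta^2/m .
\end{equation}
The inequality $|te-z|\le t-\langle z,e\rangle+|z|^2/(2t)$ gives $|x-z-T(x)|<m$, and similarly $|y-z-x|<m$. Since $b(T(x))\ge a(x)\ge m$, \eqref{stable} forces $a(x-z)<m$ and $b(y-z)<m$. Thus $H^z(x,y)=-1$.

The wedge $\{\langle z,e\rangle>0>\langle z,e'\rangle\}$ has opening angle at least $\theta$. By considering its middle third, we find $c=c(d)>0$ such that, with probability at least $c\theta$, a shift of size $\eta$ has $|Z|\le\eta$ and both inner products in~\eqref{wedge} exceed $c\theta\eta$. (For $d=1$ this is immediate, as $\theta\in\{0,2\}$.) So either $c\theta\eta\le w+\eta^2/m$, or $\P(H^Z=-1)\ge c\theta$. In both cases
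\[
|y-T(x)|\le w+m\theta\lesssim\P(H^Z=-1)+w/\eta+\eta .
\]
Integrate, using~\eqref{main} and~\eqref{wbound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{wass}]
The argument uses $W$ only as an upper bound, and the claims are trivial unless it is small. So assume that $W$ is small and positive, and put $h=\sqrt W$. We show that by time $h$ the plan $\gamma'$ has removed the common mass and little else.

{\em Step 1: short edges are cheap.} Define
\[
m(r)=\|\mu'_r\|+\|\nu'_r\|-\|\sigma\|,\qquad I(r)=\int_0^rm(s)\,ds,\qquad c(r)=\int_{\ell\le r}\ell\,d\gamma'.
\]
Then $m\le2$ and $2c(r)=I(r)-rm(r)$. If $|g|\le1$ and $g$ is $K$-Lipschitz with $K\ge1$, then
\begin{equation}\label{test}
\Big|\int g\,d(\mu'_r-\nu'_r-\sigma)\Big|\le K\,(W+c(r)).
\end{equation}
For $\eps<r\le1$ there is such a function $g_r$, with $K=2/(r-\eps)$, that equals $1$ on $\supp\mu'_r$ and $-1$ on $\supp\nu'_r$. It gives $(r-\eps)m(r)\le2W+2c(r)$, and therefore
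\begin{equation}\label{ode}
2r\,m(r)\le4W+I(r).
\end{equation}
So $(4W+I(r))/\sqrt r$ is nonincreasing on $[W,1]$. Since $I(W)\le2W$, we get $4W+I(h)\le6\sqrt{Wh}$.

Put $\xi=(W+c(h))/h$. Using $\psi_h$ from~\eqref{psi} in~\eqref{test} gives $-m(h)\le dVh+\xi$. Hence $2c(h)\le I(h)+dVh^2+W+c(h)$, and so
\[
\xi\le6\sqrt{W/h}+dVh\lesssim W^{1/4}.
\]

{\em Step 2: the two colors separately.} Let $\|\lambda\|_{(h)}$ be the supremum of $\int g\,d\lambda$ over $(1/h)$-Lipschitz functions with $|g|\le1$. The function $\chi=(1+g_h)/2$ is $(2/h)$-Lipschitz, and $\mu'_h=\chi(\mu'_h-\nu'_h)$. By~\eqref{test},
\[
\|\mu'_h-\chi\sigma\|_{(h)}\le3\xi,\qquad
2\|\chi\sigma-\sigma_+\|=\|\sigma\|-\int g_h\,d\sigma\le-m(h)+4\xi .
\]
Thus $\|\mu'_h-\sigma_+\|_{(h)}\lesssim W^{1/4}$. By symmetry, $\|\nu'_h-\sigma_-\|_{(h)}\lesssim W^{1/4}$.

{\em Step 3: moving the endpoints.} Kantorovich--Rubinstein duality for unequal masses~\cite{pr} states that, for positive measures $\lambda_1,\lambda_2$,
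\[
\|\lambda_1-\lambda_2\|_{(h)}=\min_\pi\Big[\frac1h\int\ell\,d\pi+\|\lambda_1\|+\|\lambda_2\|-2\|\pi\|\Big],
\]
where $\pi$ ranges over plans for $(\lambda_1,\lambda_2)$. Drop the edges of the minimizer that are longer than $h$, and leave all unmatched mass in place. This gives a Markov kernel that moves points by at most $h$ and sends $\mu'_h$ to within $O(W^{1/4})$ of $\sigma_+$ in total variation. There is a similar kernel for $\nu'_h$.

Apply these kernels to the endpoints of the edges of $\gamma'$ with $\ell>h$, and to its unmatched mass. Positions change by at most $h$ and lengths by at most $2h$. The resulting plan $\gamma''$ is therefore $(\eps+4h)$-greedy, and it has $\Delta\lesssim W^{1/4}$. By Theorem~\ref{stab}(2), its discrepancy from $\gamma$ is $\lesssim W^{1/4}$ at all times.

The cost of a plan is $\int_0^\infty(\|\mu_r\|-\|\mu_\infty\|)\,dr$. The costs of $\gamma'$ and $\gamma''$ differ by $O(h)$, and so do their unmatched masses in $\|\cdot\|_\BL$. This proves the first claim.

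For the second, Lemma~\ref{dir} puts $\gamma''$ within $O(W^{1/8})$ of the off-diagonal part of $\gamma$. The edges of $\gamma'$ with $\ell\le h$ lie within $h$ of the diagonal. Their first marginal $\mu'-\mu'_h$ is within $O(W^{1/4})$ of $\mu-\sigma_+=\mu\wedge\nu$ in $\|\cdot\|_\BL$.
\end{proof}

\subsection{Proof of Theorem~\ref{samp}}

\begin{proof}
{\em Step 1: Poisson samples.} Almost surely all distances are distinct. Consider two runs whose inputs differ by one point. By induction over the pairs in order of length, their sets of free points always differ by exactly one point. Adding a point therefore changes $\mathrm{err}_n(r)$ by at most $2/n$. At a cost of $O(n^{-1/2})$, we may take the samples to be Poisson processes of intensities $n\mu$ and $n\nu$.

We will use Mecke's formula~\cite[Theorem 4.1]{lp}: a Poisson process $\Pi$ of intensity $\lambda$ satisfies $\E\sum_{x\in\Pi}F(x,\Pi)=\int\E F(x,\Pi\cup\{x\})\,d\lambda(x)$. For $u\in\R^d$ let
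\[
\hat a(u)=\min\{|u-y|:\ y\text{ is a blue sample point and }|u-y|<L(y)\},
\]
with $\min\emptyset=\infty$. Define $\hat b$ symmetrically. An inserted point affects nothing until it is matched. So $\hat a(u)$ is almost surely the length that a red point inserted at $u$ would receive. Put
\[
F^z_r=\E\int|\one_{\hat a>r}-\one_{a^z>r}|\,d\mu+\E\int|\one_{\hat b>r}-\one_{b^z>r}|\,d\nu .
\]
By Mecke's formula, $F^0_r=\E\,\mathrm{err}_n(r)$. Theorem~\ref{uniq}(2) applies to both colors, so~\eqref{bvr} gives $|F^z_r-F^0_r|\le2V|z|$.

Let $\eta=n^{-1/(d+1)}$ and $q=8\eta$, and let $Z$ be an independent shift of size $\eta$. The expectation $\bar\gamma$ of the sample matching is a plan for $(\mu,\nu)$. Applying~\eqref{short} to $\gamma$ and $\bar\gamma$ gives $F^0_r\lesssim\eta$ for $r\le q$. From now on $r>q$.

{\em Step 2: comparison.} For $s,t\in[0,\infty]$ we have
\[
|\one_{s>r}-\one_{t>r}|-|\one_{s>q}-\one_{t>q}|=\one_{q<s\le r}\sgn(t-s)+\one_{q<t\le r}\sgn(s-t).
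\]
Apply this to $(s,t)=(a^z,\hat a)$ and to $(b^z,\hat b)$, and integrate. In the first term replace $\mu,\nu$ by $\mu^z,\nu^z$, and in the second use Mecke's formula. We obtain
\begin{align*}
F^z_r-F^z_q\le V|z|&+\E\int_{q<\ell\le r}\big[\sgn(\hat a(x+z)-a(x))+\sgn(\hat b(y+z)-b(y))\big]\,d\gamma\\
&+\int_{q<\ell\le r}\big[\sgn(a^z(x)-\ell)+\sgn(b^z(y)-\ell)\big]\,d\bar\gamma .
\end{align*}
The last integrand is positive only on pairs that are tight for $\gamma^z$. By~\eqref{tie}, the last integral is at most $0$ for almost every $z$. Call the middle term $M(z)$. We have shown that $F^0_r\le O(\eta)+\E M(Z)$.

{\em Step 3: cells.} Almost every edge of $\gamma$ has $a(x)=b(y)=\ell$, and we keep only such edges. Tile $\R^d$ by cubes of diameter $\eta$. Group the edges with $q<\ell\le r$ into {\em cells}, according to the cube containing the midpoint and the integer $k$ with $k\eta^2<\ell^2\le(k+1)\eta^2$. Here $64\le k\le4/\eta^2$.

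Let $(x,y)$ and $(\tilde x,\tilde y)$ be in the same cell. By~\eqref{stable}, both $|x-\tilde y|^2$ and $|\tilde x-y|^2$ are at least $k\eta^2$. Also
\[
|x-\tilde y|^2+|\tilde x-y|^2=|x-y|^2+|\tilde x-\tilde y|^2+2\langle x-\tilde x,\,y-\tilde y\rangle\le(2k+4)\eta^2,
\]
because the inner product is at most the squared distance between the midpoints. So every red--blue distance within the cell lies in
\[
J_k=[\sqrt k\,\eta,\ \sqrt{k+4}\,\eta].
\]

To count the cells, let $B=\{b\ge\sqrt k\,\eta\}$. An edge with index $k$ has $y\in B$ and $\dist(x,B)\ge\sqrt k\,\eta$. The cube containing its midpoint therefore lies in the shell $|\dist(\cdot,B)-\sqrt k\,\eta/2|\le2\eta$. By Lemma~\ref{shell} with a shift of size $1$, the part of this shell in the ball of radius $2$ has volume $\lesssim k^{-1/2}$. Hence the number of cells with index $k$ is $\lesssim\eta^{-d}k^{-1/2}$.

{\em Step 4: ties in the sample.} Let $\hat B$ be the set of blue sample points with $L\ge\sqrt k\,\eta$. If $\hat a(u)\in J_k$, the definition of $\hat a$ gives $\dist(u,\hat B)\in J_k$. Apply Lemma~\ref{shell} conditionally on the sample. For every $x$,
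\begin{equation}\label{weg}
\P(\hat a(x+Z)\in J_k)\le4d/\sqrt k,
\end{equation}
and the same holds for $\hat b$.

Let $A(u,v)$ be the event that $\hat a(u)$ and $\hat b(v)$ both exceed $|u-v|$. On this event, a red point inserted at $u$ and a blue point inserted at $v$ are matched to each other. Mecke's formula for the blue process gives, for every $u$,
\begin{equation}\label{mecke}
n\int_{|u-v|\in J_k}\P(A(u,v))\,d\nu(v)\le\P(\hat a(u)\in J_k).
\end{equation}

{\em Step 5: summing over cells.} Consider a cell $C$ with index $k=k(C)$, mass $m_C>0$ and marginals $\mu_C,\nu_C$. The integrand of $M(z)$ is a function of $x$ plus a function of $y$. So we may replace $\gamma|_C$ by $\mu_C\otimes\nu_C/m_C$. Under this measure $a(x)$, $b(y)$ and $|x-y|$ all lie in $J_k$. The integrand is therefore at most
\[
2\big(\one_{\hat a(x+z)\in J_k}+\one_{\hat b(y+z)\in J_k}+\one_{A(x+z,\,y+z)}\big).
\]
By~\eqref{weg}, the first two indicators contribute $\lesssim m_C/\sqrt k$ to $\E M(Z)$.

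In the third, $v=y+z$ is integrated against $\nu^z_C$. Multiply this measure by the density ratio $\min\{1,\nu/\nu^z\}$, so that it becomes at most $\nu$. Summed over all cells, this loses at most $\|\nu^z-\nu\|\le V|z|$. By~\eqref{mecke} and~\eqref{weg}, what remains of the cell contributes $\lesssim1/(n\sqrt k)$. Altogether,
\[
\E M(Z)\lesssim\eta+\sum_C\frac{m_C+1/n}{\sqrt{k(C)}}
\lesssim\eta+\eta\int_{\ell>q}\frac{d\gamma}\ell+\frac1{n\eta^d}\sum_k\frac1k ,
\]
where the last sum is over the indices that occur.

We have $\gamma(\ell\le s)\le dVs$ for all $s$, and $n\eta^d=1/\eta$. So each dyadic range of lengths contributes $\lesssim\eta$. There are $O(\log n)$ such ranges, and only $O(\log(4/\ell_0))$ if the supports are at distance $\ell_0$. This proves the upper bounds.

{\em Step 6: the lower bound.} Let $\lambda=c_0n^{-1/(d+1)}$, with $c_0=c_0(d)$ small. In the unit ball take a cube of side comparable to $1/\sqrt d$, cut into an even number of parallel slabs of width $\lambda$. Let $\sigma$ have density $+\lambda$ and $-\lambda$ on alternate slabs. Then Assumption~\ref{bv} holds with $V$ depending only on $d$.

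Reflect across each internal face up to depth $\lambda/2$, and match the two remaining half slabs greedily. This plan is greedy, so it is the greedy plan. At time $\lambda$ its free mass is $O(\lambda^2)$.

The red sample has total weight of order $\lambda$. For each red point, the expected number of blue points within distance $\lambda$ is $O(n\lambda^{d+1})$, which is at most $1/2$ for small $c_0$. So each red point is free at time $\lambda$ with probability at least $1/2$. Hence $\E\,\mathrm{err}_n(\lambda)\ge c\lambda$ for large $n$.
\end{proof}

\subsection{Proofs of Theorem~\ref{flow} and Corollary~\ref{csf}}

\begin{proof}
Let $s_r$ be the signed distance to $\Sigma_r$, negative inside. It is Lipschitz in $r$ with constant $\max|v|<1/2$. So $s_r+r/2$ is strictly increasing in $r$, and $s_r-r/2$ is strictly decreasing. The hypersurfaces $\{s_r=-r/2\}$ therefore sweep inwards from $\Sigma_0$ without overlap, and the hypersurfaces $\{s_r=r/2\}$ sweep outwards.

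By the assumption on the reach, they are parametrized by $p\mp\frac r2N$ with $p\in\Sigma_r$. Their area elements are $\prod_i(1\mp\frac r2\kappa_i)$, and their normal speeds are $\frac12\mp v$. Equation~\eqref{pde} thus says that the map $p-\frac r2N\mapsto p+\frac r2N$ carries the swept part of $\mu$ to the swept part of $\nu$.

At time $r\le r^*$ the free masses lie in $\{s_r\le-r/2\}$ and $\{s_r\ge r/2\}$, which are at distance at least $r$. Add a greedy plan for the mass left at time $r^*$; its edges have length at least $r^*$. The result is a greedy plan for $(\mu,\nu)$, and by Theorem~\ref{uniq} it is the only one.

For the corollary, $d=2$ and both densities equal the same constant. Equation~\eqref{pde} becomes
\[
\big(\tfrac12-v\big)\big(1-\tfrac r2\kappa\big)=\big(\tfrac12+v\big)\big(1+\tfrac r2\kappa\big),
\qquad\text{that is,}\qquad v=-\frac{r\kappa}4 .
\]
This is the velocity of $\Sigma_r=\Gamma(r^2/8)$. The bound on the reach gives $|\kappa|<2/r$, and hence $|v|<1/2$. The outer curve moves with speed less than $1$, so it stays in the square. Theorem~\ref{flow} identifies the greedy plan, and Theorem~\ref{uniq}(3) gives the almost sure convergence.
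\end{proof}

\end{document}
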